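# Escape over Saddle Points of High Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The escape from a basin of attraction under small noise is analyzed for non-gradient systems. It is shown that the transition state can be a saddle point of any index, and that this persists under perturbation. The sharp escape rate and the limiting law of the arrival point are obtained. For index two or more, the Eyring–Kramers prefactor acquires a power of the noise, determined by the unstable eigenvalues. The result applies to an open and dense set of Morse–Smale systems without closed orbits in which the basin boundary separates different basins.

## 1. The escape rate

Let $F$ be a smooth vector field on $\mathbf R^n$, with flow $\varphi_t$, such that $F(x)\cdot x\le-|x|^2$ for $|x|\ge R_0$. Consider the diffusion
$$dX_t=F(X_t)\,dt+\sqrt{2\varepsilon}\,d\omega_t,$$
whose generator is $L=\varepsilon\Delta+F\cdot\nabla$. Let $a$ be a linearly stable fixed point with basin $D$. Let $B$ be a finite union of small closed ellipsoids around other linearly stable fixed points, with $F$ pointing strictly inward on $\partial B$, and let $G$ be the union of their basins. We assume throughout that
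$$\mathbf R^n\setminus D=\overline G.\tag{1}$$
Our concern is the time $\tau$ at which $X$ first reaches $B$.

For a generic gradient system, the process leaves over an index-1 saddle point, at a rate equal to a constant times the Arrhenius factor [5]. This is why the gentlest ascent dynamics (GAD) of E and Zhou [8] aims at such points. They also constructed GAD for non-gradient systems and for higher index, but cautioned that without a potential the saddle points need not govern the escape. We ask which saddle points do govern it, and at what rate.

The action of a path is $I(\psi)=\frac14\int|\dot\psi-F(\psi)|^2dt$. Let $Q(x)$ be the infimum of the action from $x$ to $B$, and put $Q_*=Q(a)$. The function $Q$ is locally Lipschitz, and by (1) it is positive exactly on $D$. Call a path *tight* if its action on every interval equals the decrease of $Q$. An *instanton* is a tight path $\gamma:\mathbf R\to\mathbf R^n$ with $\gamma(-\infty)=a$ and $Q(\gamma(t))\to0$ as $t\to\infty$. Tight paths solve Hamilton's equations
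$$\dot x=F+2p,\qquad \dot p=-(\nabla F)^Tp,\qquad H(x,p)=p\cdot F(x)+|p|^2.\tag{2}$$

Suppose that $\gamma$ converges to a hyperbolic fixed point $s$ of index $k$. Let $M^s,M^u$ be its stable and unstable manifolds. Let $\lambda_1,\dots,\lambda_k$ be the unstable eigenvalues of $J=\nabla F(s)$, ordered by increasing real part. Write $\Lambda$ for their sum and $\Pi$ for their spectral projection.

As we verify below, the unstable manifold of $(a,0)$ for (2) is the graph of a gradient $\nabla U$ near $a$. Likewise, the stable manifold $\mathcal L_s$ of $(s,0)$ is the graph of $-\nabla W$ along $\gamma$ and near $s$. We normalize $U(a)=W(s)=0$, and we fix the time origin so that $r=U(\gamma(0))$ is small. The instanton is an orbit of
$$\tilde F=F-2\nabla W,$$
whose flow we denote by $\tilde\varphi_t$. This field is a relative of GAD. It stabilizes $s$ by reversing the signs of the $\lambda_j$, and for symmetric $J$ its linearization is $(\mathbb I-2\Pi)J$.

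Let $\mu$ be the measure on $M^u$ with continuous density such that $\mu(\varphi_tE)=e^{\Lambda t}\mu(E)$, normalized to have density $\det(\nabla^2W(s)|_{T_sM^u})^{1/2}$ at $s$. We call $F$ **regular** if the following hold.

- **(R1)** The instanton is unique up to time shifts. It converges to a hyperbolic fixed point $s$ at which $\lambda_1$ is real and $\lambda_1<\operatorname{Re}\lambda_j$ for $j\ge2$.
- **(R2)** The matrix $\nabla^2(U+W)(\gamma(0))$ has rank $n-1$. Equivalently, the two invariant manifolds of (2) meet transversally within $\{H=0\}$.
- **(R3)** $M^u$ meets $G$, the set $M^u\setminus(D\cup G)$ is $\mu$-null, and
$$Z(z)=\lim_{t\to\infty}e^{2\lambda_1t}\,p(t)\cdot(\varphi_{-t}z-s)$$
is positive on $M^u\setminus(D\cup\{s\})$. Here $p$ is the momentum of $\gamma$.

The rate will turn out to be $C_*\varepsilon^\theta e^{-Q_*/\varepsilon}$, where
$$\theta=\frac{\Lambda}{\lambda_1}-\frac{k+1}2=\sum_{j=2}^k\Big(\frac{\operatorname{Re}\lambda_j}{\lambda_1}-\frac12\Big),\tag{3}$$
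$$C_*=\frac{|\dot\gamma(0)|\,h(\gamma(0))\,K(\gamma(0))}{(2\pi)^{(k+1)/2}}\left(\frac{\det\nabla^2U(a)}{\det'\nabla^2(U+W)(\gamma(0))}\right)^{1/2}\int_{M^u\cap G}e^{-Z}d\mu .\tag{4}$$
Here $\det'$ is the product of the nonzero eigenvalues, and
$$h(x)=\exp\Big(-\int_{-\infty}^0(\nabla\cdot F+\Delta U)\,dt\Big),\qquad K(x)=\exp\Big(-\int_0^\infty(\Delta W(\tilde\varphi_tx)-\Lambda)\,dt\Big).$$
The first integral is taken along the orbit of $F+2\nabla U$ that ends at $x$.

The exponent has a simple explanation. By (R3), the unstable orbits that do not fall back to $a$ form a cusp around the gentlest unstable direction. Leaving along one of them at time $T$ costs an extra action of order $e^{-\lambda_1T}$, so the path must wait near $s$ until $T\approx\lambda_1^{-1}\log(1/\varepsilon)$. The $j$-th unstable mode stays bounded for that long with probability of order $\varepsilon^{\operatorname{Re}\lambda_j/\lambda_1-1/2}$.

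The phenomenon was predicted by Maier and Stein [12]. They argued by formal asymptotics that exit may occur over an unstable point, with a continuously varying exponent in the prefactor and with trajectories that deviate from the least-action path. The rigorous prefactors for non-gradient transitions that we know of concern index one. The formula derived formally by Bouchet and Reygner [4] was proved for Gibbs invariant measures in [11], and for non-Gibbsian diffusions with a given double-well potential in [17]. Powers given by ratios of eigenvalues also occur in the work of Bakhtin, Chen and Pajor-Gyulai [1, 2] on polynomially rare events, where no barrier is climbed. To our knowledge, the rigorous law for $k\ge2$ and the genericity theorem of Section 2 are new. The proof uses Fleming's logarithmic transformation [9] and a boundary value problem of Shilnikov type [15]. The analysis near $a$ goes back to [6, 7, 14].

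**Theorem 1.** *Assume that $F$ is regular, and let $X_0=x\in D$. As $\varepsilon\to0$:*

*(a) $1/\mathbf E_x\tau=(C_*+o(1))\,\varepsilon^\theta e^{-Q_*/\varepsilon}$, and $0<C_*<\infty$.*

*(b) Let $\pi(z)$ be the point where the orbit of $z$ crosses $\partial B$. Then $X_\tau$ converges in law to $\pi(z)$, where $z\in M^u\cap G$ has law proportional to $e^{-Z}d\mu$.*

**Proof.** The letters $c,C,\kappa$ denote positive constants that may change from line to line.

***Step 1. Minimizing paths.***

By dissipativity, paths of bounded action that start in a compact set remain in a compact set. From every $x$ with $Q(x)<Q_*$ there starts a tight path on which $Q\to0$. Indeed, take a locally uniform limit of almost minimizing paths, continued by the flow once they reach $B$. It is tight by lower semicontinuity. Its limit set is invariant, since the action is finite, and does not contain $a$, since $Q$ does not increase. So the limit set misses $D$. On an instanton $p$ never vanishes, so $Q$ decreases strictly and $\gamma$ is injective.

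Linearize (2) at $(s,0)$. The decaying solutions are those with $p\in\operatorname{ran}\Pi^T$ and
$$\Pi x=-\Sigma p,\qquad \Sigma=2\int_0^\infty e^{-tJ}\Pi\Pi^Te^{-tJ^T}dt .$$
Since $\Sigma$ is positive definite on $\operatorname{ran}\Pi^T$, they form a graph $p=-Px$ with $P\ge0$ and $\ker P=\ker\Pi$. The manifold $\mathcal L_s$ is Lagrangian, lies in $\{H=0\}$ and contains $M^s\times\{0\}$. It is therefore locally the graph of $-\nabla W$, where
$$F\cdot\nabla W=|\nabla W|^2 .$$
By the Morse–Bott lemma, $W=\frac12|u|^2$ near $s$, for a submersion $u$ into $\mathbf R^k$ that vanishes on $M^s$. The map $u$ is a coordinate on a local unstable disc $M^u_{\rm loc}$, and we write $z(y)$ for its inverse.

The eigenvalues of $\nabla\tilde F(s)$ are the stable eigenvalues of $J$ and the $-\lambda_j$. Taking traces gives $\Delta W(s)=\Lambda$, so $K$ is well defined and smooth. Also $\tilde F\cdot\nabla W=-|\nabla W|^2$, so $W(x)$ is the action of the $\tilde F$-orbit from $x$ to $s$. Hence $W\ge Q$.

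The same construction for $-F$ at $a$ gives $U$, with $\nabla^2U(a)>0$ and $(\nabla\cdot F+\Delta U)(a)=0$. For any smooth function $f$ and any path,
$$\tfrac14|\dot\psi-F|^2=\tfrac14|\dot\psi-F-2\nabla f|^2+\tfrac{d}{dt}f(\psi)-H(\psi,\nabla f).\tag{5}$$
Thus $U$ is the least action from $a$ on the small set $\{U\le3r\}$, and minimizers follow $F+2\nabla U$. On this set $U+Q\ge Q_*$, with equality only at $a$ and on instantons.

Along $\gamma$ we have $p\in L^2$ and $|\dot p|\le C|p|$. So $p\to0$ and $(\gamma,p)\in\mathcal L_s$. Continue $W$ backward along $\gamma$ by characteristics. Its Hessian $P(t)$ satisfies
$$\dot P=2P^2-(\nabla F)^TP-P\nabla F+p\cdot\nabla^2F,\tag{6}$$
so it stays bounded above on bounded intervals of backward time.

For a lower bound, let $c_t(x)$ be the action of the path $t'\mapsto\gamma(t')+(t'-t+1)(x-\gamma(t))$ on $[t-1,t]$. Then
$$W(x)\ge Q(x)\ge Q(\gamma(t-1))-c_t(x),$$
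with equality at $x=\gamma(t)$. Hence $P(t)\ge-\nabla^2c_t(\gamma(t))$. So $P$ does not blow up, and $W$ is smooth near $\Gamma=\gamma([-1,\infty))\cup\{s\}$, with $W=Q$ on $\Gamma$.

Fix thin connected open neighborhoods $N\Subset N^+$ of $\Gamma$, away from $a$ and $B$. We require that $\overline{N^+}$ lie in the basin of $s$ for $\tilde F$, that $|\nabla W|^2\ge cW$ there, and that $\overline{N^+}\setminus D$ be close to $s$. Extend $u$ smoothly in any way.

**Lemma 1.** *Let $\psi_j:[0,T_j]\to N^+$ satisfy $\psi_j(0)\to\gamma(0)$, $\psi_j(T_j)\to z$ and $I(\psi_j)+Q(z)\to Q(\gamma(0))$. If $T_j$ is bounded, then $z\in\Gamma$. If $T_j\to\infty$, then $z\in M^u_{\rm loc}\setminus D$.*

*Proof.* Any locally uniform limit is tight and extends to an instanton, so it follows $\gamma$. This settles the first case.

In the second case there are times $t_j$ with $\psi_j(t_j)\to s$ such that the action after $t_j$, plus $Q(z)$, tends to zero. So $z\notin D$. Moreover $Q\to0$ uniformly on this last part of the path, which therefore stays near $s$. There, an adapted squared distance $d$ to $M^u_{\rm loc}$ satisfies $F\cdot\nabla d\le-c|\nabla d|^2$. Hence $\dot d\le C|\dot\psi_j-F|^2$, which gives $d(z)=0$. ∎

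For use in Section 2, the next two lemmas assume only that the unstable eigenvalues of least real part $\lambda$ are a simple real $\lambda_1$ or a simple pair $\lambda_1,\bar\lambda_1$. Let $v$ be an eigenvector, $Jv=\lambda_1v$.

**Lemma 2.** *There are smooth submersions $\xi$ on $N$ and $\zeta$ on $M^u$, with values in $\mathbf R$ or $\mathbf C$ according to $\lambda_1$, such that locally uniformly as $t\to\infty$,*
$$-e^{\lambda_1t}\,v\cdot\nabla W(\tilde\varphi_tx)\to\xi(x),\qquad \varphi_{-t}z-s=\operatorname{Re}\big(e^{-\lambda_1t}\zeta(z)v\big)+o(e^{-\lambda t}).$$

*Proof.* The set $\{u=0\}$ is invariant under $\tilde F$, so near $s$ we have $\dot u=\mathcal A(x)u$ with $\mathcal A$ smooth. From $p=-(\nabla u)^Tu$ and (2) we get $(\nabla u)^T\mathcal A=-J^T(\nabla u)^T$ at $s$. So $\mathcal A(s)$ has eigenvalues $-\lambda_j$, and $\mathbf e=\nabla u(s)v$ is a left eigenvector for $-\lambda_1$.

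Let $\Phi_x(t)$ be the fundamental matrix along $\tilde\varphi_tx$. The function $\tilde\varphi_tx-s$ and its $x$-derivatives decay exponentially. By Gronwall's inequality, $\Phi_x(t)$ and its $x$-derivatives are $O(e^{-\lambda t})$. Hence
$$\tfrac d{dt}\big(e^{\lambda_1t}\mathbf e^T\Phi_x\big)=e^{\lambda_1t}\mathbf e^T\big(\mathcal A(\tilde\varphi_tx)-\mathcal A(s)\big)\Phi_x$$
decays exponentially, with all its $x$-derivatives. It follows that $\xi=-\Xi(x)u(x)$, with $\Xi$ smooth and $\Xi(s)=\mathbf e^T$. So $\xi$ is a submersion near $s$, and then everywhere, since $\xi\circ\tilde\varphi_t=e^{-\lambda_1t}\xi$.

The same argument for $-F$ on $M^u$ gives $\zeta$. The other spectral components are $o(e^{-\lambda t})$ by variation of constants. ∎

In the real case $Z=\xi(\gamma(0))\zeta$ and $Z\circ\varphi_t=e^{\lambda t}Z$. By (R3), $Z\ge c$ on a compact fundamental domain of $M^u\setminus(D\cup\{s\})$. So the integral in (4) is finite, and it is positive because $M^u$ meets $G$.

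***Step 2. The passage near the saddle point.***

For small $y\in\mathbf R^k$, consider
$$\partial_TS=F\cdot\nabla S-|\nabla S|^2,\qquad S(0,x;y)=W(x)-y\cdot u(x)+\tfrac12|y|^2 .\tag{7}$$
Near $s$ the initial value equals $\frac12|u(x)-y|^2$. As in (5), every path $\psi:[0,T]\to N$ satisfies
$$I(\psi)\ge S(T,\psi(0);y)-S(0,\psi(T);y).\tag{8}$$
Equality holds for the *extremal* $x(t)$, the solution of $\dot x=F-2\nabla S(T-t,x;y)$ with $x(0)=x$.

**Lemma 3.** *There is $y_0>0$ such that, for $|y|\le y_0$, (7) has a smooth solution $S=W+R$ on $[0,\infty)\times N$, with*
$$\|\nabla R(T,\cdot\,;y)\|_{C^2}\le C|y|e^{-\kappa T}.\tag{9}$$
*Put $z=z(y)$ and write $d\mu=m(y)\,dy$. As $T\to\infty$, uniformly in $x$ and $y$, we have $x(T)\to z$ and*
$$R(T,x;y)=\operatorname{Re}\big(\xi(x)\zeta(z)e^{-\lambda_1T}\big)+o(e^{-\lambda T}),\tag{10}$$
$$\exp\Big(-\int_0^T\Delta S(T-t,x(t);y)\,dt\Big)=e^{-\Lambda T}\big(K(x)m(y)+o(1)\big).\tag{11}$$

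*Proof.* The equation for $R$ is $\partial_TR=\tilde F\cdot\nabla R-|\nabla R|^2$. With $p=-\nabla W-\eta$, its characteristics solve
$$\dot x=\tilde F-2\eta,\quad \dot\eta=-(\nabla\tilde F)^T\eta,\quad x(0)=x,\quad \eta(T)=-\nabla u(x(T))^Ty .$$
For $y=0$ the solution is $(\tilde\varphi_tx,0)$. The linearized problem is triangular, and the linearized flow of $\tilde F$ decays exponentially. So its inverse on $C[0,T]$ is bounded uniformly in $T$, for $x$ in any compact part of the basin of $s$.

The implicit function theorem gives a locally unique solution at distance $O(|y|)$, whose $x$-derivatives are bounded uniformly in $T$. Put
$$R=\int_0^T|\eta|^2dt+R(0,x(T);y).$$
The first variation formula shows that $R$ solves the equation and that $\nabla R=\eta(0)$. Now $\eta(0)=\Phi^T\eta(T)$, where $\Phi$ is the propagator of $\nabla\tilde F(x(t))$ over $[0,T]$. This propagator decays exponentially, and differentiating it in $x$ costs only powers of $T$. This proves (9).

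The free orbit $\varphi_{t-T}z$ with $p=0$ solves the boundary value problem for its own initial point, so it is an extremal too. By (9), the equation for extremals is a small $C^1$ perturbation of $\dot x=\tilde F$, which contracts near $s$. Therefore
$$|x(t)-\varphi_{t-T}z|\le Ce^{-\kappa t},\qquad |x(t)-\tilde\varphi_tx|\le C|y|e^{-\kappa(T-t)}.\tag{12}$$
In particular $x(T)\to z$, and $|x(t)-s|\le C(e^{-\kappa t}+|y|e^{-\kappa(T-t)})$.

We turn to (10). The final momentum $p(T)=(\nabla u)^T(y-u)$ lies in a narrow cone about $\operatorname{ran}\Pi^T$. This cone is invariant backward in time while $x(t)$ is near $s$, that is, for all $t$ beyond a fixed time. In the cone,
$$\tfrac d{dt}\Pi^Tp=-J^T\Pi^Tp+O\big(|x(t)-s|\,|\Pi^Tp|\big).$$
Gronwall's inequality gives $|p(t)|\le Ce^{-\lambda t}$. Consequently $\frac d{dt}(e^{\lambda_1t}v\cdot p)=O(|x(t)-s|)$. Integrate over $[t_1,T-t_1]$, and use (9), (12) and Lemma 2 at time $t_1$. This gives
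$$e^{\lambda_1(T-t_1)}\,v\cdot p(T-t_1)\to\xi(x)$$
when first $T\to\infty$ and then $t_1\to\infty$.

For fixed $t_1$, (12) shows that $F(x(T-t_1))$ tends to
$$F(\varphi_{-t_1}z)=\operatorname{Re}\big(\lambda_1e^{-\lambda_1t_1}\zeta(z)v\big)+o(e^{-\lambda t_1}).$$
The Hamiltonian is constant along the extremal and equals $-\partial_TR$. Evaluating it at time $T-t_1$, we find
$$-\partial_TR=\operatorname{Re}\big(\lambda_1\xi(x)\zeta(z)e^{-\lambda_1T}\big)+o(e^{-\lambda T}).$$
Finally $S(T,\varphi_{-T}z;y)=0$, so $R\to0$ by (9). Integration in $T$ gives (10).

For (11), the difference $\Delta S-\Lambda$ along the extremal is $O(e^{-\kappa t}+e^{-\kappa(T-t)})$. By (12), the first half of the time interval contributes the factor $K(x)$ in the limit. The second half contributes $\exp(-\int_0^\infty(\operatorname{tr}P_t-\Lambda)dt)$, where $P_t=\nabla^2S(t,\varphi_{-t}z;y)$. Since $\nabla S=0$ on this orbit,
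$$\dot P_t=(\nabla F)^TP_t+P_t\nabla F-2P_t^2,\qquad P_0=\nabla u(z)^T\nabla u(z).$$
Differentiation shows that the solution is
$$P_t=E_t^T\Sigma_t^{-1}E_t,\qquad E_t=\nabla(u\circ\varphi_t)(\varphi_{-t}z),\qquad \Sigma_t=\mathbb I+2\int_0^tE_{t'}E_{t'}^Tdt' .$$
Thus $\exp(-\int_0^t\operatorname{tr}P_{t'}dt')=(\det\Sigma_t)^{-1/2}$.

Restrict $P_t$ to the tangent space of $M^u$, in the coordinate $y$. By (9) the restriction tends to the identity. Hence $(\det\Sigma_t)^{-1/2}$ is asymptotic to the Jacobian of $\varphi_{-t}|_{M^u}$ at $y$. By the definition of $\mu$, this Jacobian is asymptotic to $e^{-\Lambda t}m(y)$. ∎

***Step 3. The probability of escape.***

Let $A$ be a small closed ellipsoid around $a$, disjoint from $\overline{N^+}$, with hitting time $\tau_A$. For continuous $f$ on $\partial B$, put
$$q_f(x)=\mathbf E_x[f(X_\tau);\tau<\tau_A],\qquad q=q_1 .$$
We use three standard consequences of the large deviation principle [10, Chs. 4 and 6], each locally uniform in $x$:
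$$q\le e^{-(Q-o(1))/\varepsilon},\qquad \mathbf E_x(\tau\wedge\tau_A)\le e^{o(1)/\varepsilon},\qquad \mathbf E_x\tau\le e^{(Q_*+o(1))/\varepsilon}.\tag{13}$$
For the first, stop the process on $A$, on a large sphere, or when $Q\le\delta$. Until then it is in a compact subset of $D\setminus\{a\}$, where a long stay requires a large action. For the others, the interior of $A\cup B$ (respectively $B$) can be reached from any point of a large ball in bounded time with action below $\delta$ (respectively $Q_*+\delta$), and the mean return time to the ball is bounded.

We also use the interior gradient estimate, rescaled to a ball of radius $\varepsilon$ about $x$:
$$\varepsilon|\nabla w(x)|\le C\big(\operatorname{osc}w+\varepsilon\sup|Lw|\big).\tag{14}$$

**Lemma 4.** *Uniformly for $x$ near $\gamma(0)$,*
$$q_f(x)=\frac{\varepsilon^{\Lambda/\lambda}e^{-W(x)/\varepsilon}}{(2\pi\varepsilon)^{k/2}}\Big(K(x)\int_{M^u\cap G}f(\pi(z))\,e^{-\xi(x)\zeta(z)}d\mu(z)+o(1)\Big).$$

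*Proof.* Take a smooth cutoff $\vartheta$, supported in $N$ and equal to $1$ near $\Gamma$. Choose its support so thin that it meets $M^u_{\rm loc}\setminus D$ only where $|u|<y_0$. Let $\sigma$ be the exit time from $N$, and put $g_\varepsilon=-L(\vartheta q_f)$. Dynkin's formula gives
$$q_f(x)=\int_0^\infty\mathbf E_x[g_\varepsilon(X_T);T<\sigma]\,dT.\tag{15}$$
The function $g_\varepsilon=-q_fL\vartheta-2\varepsilon\nabla\vartheta\cdot\nabla q_f$ is supported in $\operatorname{supp}\nabla\vartheta$. By (13) and (14), it is uniformly bounded and $|g_\varepsilon|\le e^{-(Q-o(1))/\varepsilon}$. Since $q_f\to f\circ\pi$ locally uniformly in $G\setminus B$, the same estimates show that
$$g_\varepsilon\to g:=-1_G\,(f\circ\pi)\,F\cdot\nabla\vartheta\quad\text{locally uniformly on }D\cup G.$$

Let $\mathcal K=\operatorname{supp}\nabla\vartheta\cap(M^u_{\rm loc}\setminus D)$. By (R3) and (10), there are a compact neighborhood $\mathcal Y$ of $u(\mathcal K)$ and a time $T_0$ such that
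$$R(T,x;y)\ge ce^{-\lambda T}\quad\text{for }T\ge T_0,\ y\in\mathcal Y,\ x\text{ near }\gamma(0).\tag{16}$$
We first discard three parts of (15).

*Long times.* Let $\beta'=c\beta(1-\beta)$ and $\beta(0)=\varepsilon$, where $c$ is such that $|\nabla W|^2\ge cW$. Put $\Theta=K\exp(-\beta(t)W/\varepsilon-b(t))$. Since $\tilde F\cdot\nabla\log K=\Delta W-\Lambda$,
$$L\Theta/\Theta=-\beta(1-\beta)|\nabla W|^2/\varepsilon-\Lambda+O(1-\beta)+O(\varepsilon).$$
So $\partial_t\Theta\ge L\Theta$ if we take $b'=\Lambda/2-C(1-\beta)$ and $b(0)=0$. Moreover $\Theta(0,\cdot)$ is bounded below by a positive constant, $\int_0^\infty(1-\beta)dt=c^{-1}\log(1/\varepsilon)$, and $1-\beta\le e^{-ct}/\varepsilon$. The maximum principle gives
$$\mathbf P_x(\sigma>T)\le C\varepsilon^{-C}e^{-\Lambda T/2}e^{-W(x)/\varepsilon}\qquad\text{for }T\ge2c^{-1}\log(1/\varepsilon).$$
Thus the times $T>T_\varepsilon:=M\log(1/\varepsilon)$ are negligible if $M$ is large.

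*Short times.* By the first case of Lemma 1, paths in $N$ from $x$ to $z\in\operatorname{supp}\nabla\vartheta$ of duration at most $T_0$ satisfy $I+Q(z)\ge W(x)+2c$, provided $x$ is close to $\gamma(0)$. By the large deviation upper bound, the times $T\le T_0$ contribute at most $e^{-(W(x)+c)/\varepsilon}$.

*Points away from $\mathcal K$.* Let $V_0(z)$ be the least action from $\gamma(0)$ to $z$ within $N^+$. It is locally Lipschitz, and $H(z,\nabla V_0)\le0$ almost everywhere. By convexity of $H$ in $p$, its mollification $V_\varepsilon$ at scale $\sqrt\varepsilon$ satisfies $Le^{V_\varepsilon/\varepsilon}\le C\varepsilon^{-1/2}e^{V_\varepsilon/\varepsilon}$ on $N$. Hence
$$\mathbf E_x[e^{V_0(X_T)/\varepsilon};T<\sigma]\le e^{(V_0(x)+o(1))/\varepsilon}\qquad\text{for }T\le T_\varepsilon .$$
By Lemma 1, $V_0+Q\ge W(\gamma(0))+2c$ on the part of $\operatorname{supp}\nabla\vartheta$ outside a given neighborhood of $\mathcal K$. For $x$ close to $\gamma(0)$, that part also contributes at most $e^{-(W(x)+c)/\varepsilon}$.

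We may now restrict (15) to $T_0\le T\le T_\varepsilon$ and cut off $g_\varepsilon$ outside a small neighborhood of $\mathcal K$. On this neighborhood,
$$(2\pi\varepsilon)^{-k/2}\int_{\mathcal Y}e^{-S(0,\cdot\,;y)/\varepsilon}dy=1+o(1).$$
Insert this integral into the expectation, and absorb the factor $1+o(1)$ in $g_\varepsilon$. By (7), Itô's formula and Girsanov's theorem,
$$\mathbf E_x\big[g_\varepsilon(X_T)e^{-S(0,X_T;y)/\varepsilon};T<\sigma\big]=e^{-S(T,x;y)/\varepsilon}\,\mathbf E\big[g_\varepsilon(Y_T)e^{-\int_0^T\Delta S(T-t,Y_t;y)dt};T<\sigma\big].$$
Here $Y$ starts at $x$ and has drift $F-2\nabla S(T-t,\cdot\,;y)$, and on the right $\sigma$ is its exit time.

The extremal $x(t)$ stays in a compact subset of $N$ and is uniformly exponentially stable. Therefore $|Y_t-x(t)|\le C\varepsilon^{1/3}$ on $[0,T]$, outside an event of probability at most $CT_\varepsilon\exp(-c\varepsilon^{-1/3})$. That event is negligible, because the exponential weight is at most $\varepsilon^{-CM}$. Off that event, (9) lets us replace $Y_t$ by $x(t)$ in the weight.

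Set $T=\lambda^{-1}\log(1/\varepsilon)+t$. For fixed $t$ we have $Y_T\to z(y)$ in probability. By (R3), $g_\varepsilon(Y_T)\to g(z(y))$ in probability for almost every $y$. After removing the factor $(2\pi\varepsilon)^{-k/2}\varepsilon^{\Lambda/\lambda}e^{-W(x)/\varepsilon}$, the integrand is bounded by $C\exp(-\Lambda t-ce^{-\lambda t})$, by (11) and (16). Dominated convergence and (10) give the limit
$$K(x)\int_{\mathbf R}e^{-\Lambda t}\int_{M^u_{\rm loc}}g(z)\exp\big(-\xi(x)\zeta(z)e^{-\lambda t}\big)\,d\mu(z)\,dt .$$

Substitute $z=\varphi_tz'$. The factors $e^{-\Lambda t}$ and $e^{-\lambda t}$ disappear. Along an orbit of $M^u_{\rm loc}\cap G$ the cutoff $\vartheta$ passes from $1$ to $0$, so the time integral of $g$ is $f(\pi(z'))$. This is the stated formula. The argument applies equally to convergent sequences of initial points, which gives uniformity. ∎

***Step 4. The flux out of the well.***

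We first construct a solution of $L^*\rho=0$ on $\{U<3r\}$ of the form
$$\rho=(2\pi\varepsilon)^{-n/2}\sqrt{\det\nabla^2U(a)}\;h\,e^{-U/\varepsilon}\,\nu,\tag{17}$$
where $\nu\to1$ and $\varepsilon\nabla\nu\to0$ locally uniformly.

Outside $\{U\le3r\}$, interpolate $F$ with its linearization at $a$, so that $a$ becomes globally attracting. The invariant measure of the modified diffusion satisfies a large deviation principle whose rate is the least action from $a$ [10, Ch. 4, Thm. 4.3]. Its density satisfies $|\nabla\log\rho|\le C/\varepsilon$, by the Harnack and gradient estimates at scale $\varepsilon$. Hence $\varepsilon\log\rho\to-U$ uniformly on $\{U\le3r\}$.

Rescale $\rho$ so that (17) holds with $\nu(a)=1$. Then $\nu=e^{o(1)/\varepsilon}$ and
$$\varepsilon\Delta\nu+(-F-2\nabla U+2\varepsilon\nabla\log h)\cdot\nabla\nu+\varepsilon(\Delta h/h)\,\nu=0 .$$
The drift in this equation attracts to $a$ and contracts near it. Run the associated diffusion from $x$ and from $a$, with the same noise, for a time $C\log(1/\varepsilon)$. Outside an event of probability $e^{-c/\varepsilon}$, both copies stay in $\{U<3r\}$ and end within $\varepsilon^2$ of each other. The stopped Feynman–Kac formula and the bound $|\nabla\log\nu|\le C/\varepsilon$ give $\nu(x)=1+o(1)$. The gradient estimate then gives $\varepsilon\nabla\nu\to0$.

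Next put $w(x)=\mathbf E_x\tau$ and $w_f(x)=\mathbf E_xf(X_\tau)$. The strong Markov property and (13) give
$$\begin{aligned}w(a)-w&=w(a)\,q+O\big(e^{o(1)/\varepsilon}+\operatorname{osc}_Aw\big),\\ w_f-w_f(a)&=q_f-w_f(a)\,q+O(\operatorname{osc}_Aw_f).\end{aligned}\tag{18}$$
Take $A$ to be a ball in a norm in which $F$ contracts, and let $A'$ be the concentric ball three times as large. Couple two copies of $X$ starting in $A$ as above, and apply (14) at their endpoints. This gives
$$\operatorname{osc}_Aw\le o(1)(1+\operatorname{osc}_{A'}w),\qquad \operatorname{osc}_Aw_f\le o(1)\operatorname{osc}_{A'}w_f .$$
If $A$ is small enough, then $q\le e^{-(Q_*-r/8)/\varepsilon}$ on $A'$. Bound the oscillations on $A'$ by (18) and (13), and absorb the small terms. We obtain
$$\operatorname{osc}_Aw\le e^{r/(4\varepsilon)},\qquad \operatorname{osc}_Aw_f\le e^{-(Q_*-r/4)/\varepsilon}.$$

Let $\chi=\chi_0(U)$, where $\chi_0$ decreases from $1$ to $0$ in a short interval around $r$. The function $L^*(\chi\rho)$ has integral zero and is supported in the corresponding shell. There it equals $\rho\,(-\chi_0'(U)|\nabla U|^2+o(1))$, which is at most $e^{-r/(2\varepsilon)}$ in size.

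Put $\mathcal J(f)=\int q_f\,L^*(\chi\rho)\,dx$. Integrate (18) against $L^*(\chi\rho)$, using $Lw=-1$, $Lw_f=0$ and $\int\chi\rho\to1$. We get
$$w(a)\mathcal J(1)\to1,\qquad \mathcal J(f)=w_f(a)\mathcal J(1)+O(e^{-(Q_*+r/4)/\varepsilon}).\tag{19}$$

It remains to compute $\mathcal J(f)$. Away from $\gamma$ we have $U+Q>Q_*$ on the shell, so that part is negligible by (13). Near $\gamma$ we use Lemma 4 and apply Laplace's method on each level set of $U$. On such a set, $U+W$ has its minimum $Q_*$ on $\gamma$, and the minimum is nondegenerate by (R2). The kernel of $\nabla^2(U+W)$ is spanned by $\dot\gamma$, and $\dot\gamma\cdot\nabla U=|\nabla U|^2$. The Hessian determinant on the level set is therefore
$$\det{}'\nabla^2(U+W)\cdot|\nabla U|^2/|\dot\gamma|^2 .$$

By the coarea formula, $\varepsilon^{-\theta}e^{Q_*/\varepsilon}\mathcal J(f)$ converges to an average, with weight $-\chi_0'$, of a continuous function of the level. At level $r$ this function is (4), with $f\circ\pi$ inserted in the integral. Neither $w(a)$ nor $w_f(a)$ depends on $\chi_0$. Shrinking the shell in (19) therefore proves (a) and (b) for $x=a$. For other $x\in D$, use (18) and $q(x)\to0$. ∎

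## 2. Generic systems

We now show that regularity is the typical situation. Let $\mathcal C$ be the class of dissipative fields as above, with a marked stable point $a$, that have two properties:

- The field is Morse–Smale without closed orbits. That is, the nonwandering set consists of finitely many hyperbolic fixed points, whose stable and unstable manifolds meet transversally.
- Condition (1) holds, with $B$ surrounding all the other stable points.

We use the $C^\infty$ topology on compact sets, with $R_0$ fixed. By structural stability [13], $\mathcal C$ is open among dissipative fields.

**Theorem 2.** *The regular fields form an open and dense subset of $\mathcal C$, on which the index $k$ of the transition state is locally constant. In particular, generically the gentlest unstable eigenvalue at the transition state is real, and either $\theta=0$ or $\theta>\frac12$.*

**Proof.** For $F\in\mathcal C$, instantons exist by Step 1: start from a minimizer of $Q$ on $\{U=r\}$. An instanton has finite action, so it is an asymptotic pseudotrajectory, and its limit set is chain transitive [3]. It therefore converges to a single fixed point $s\in\partial D$.

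Since $s\in\overline G$, a chain of connecting orbits leads from $s$ into $B$. By the inclination lemma, $M^u$ meets $G$. By transversality, $M^u\setminus(D\cup G)$ is null. So in (R3) only the sign of $Z$ is at issue.

*Density.* First perturb $F$ so that Lemma 2 applies at every unstable fixed point. Then make each strong unstable manifold $\{\zeta=0\}$ transversal to all stable manifolds. This is the usual Kupka–Smale perturbation, in flow boxes over a compact fundamental domain.

The next perturbation takes place inside $\Omega=\{U\le r\}$. For small $\ell\in\mathbf R^n$, solve $H(x,\nabla\hat U)=0$ near $\partial\Omega$, with $\hat U=r+\ell\cdot x$ on $\partial\Omega$ and $\hat U$ close to $U$. This Cauchy problem is noncharacteristic. Glue $\hat U$ to $U$ inside $\Omega$ by a cutoff, and call the result $U_\ell$. Define
$$F_\ell=F-H(x,\nabla U_\ell)\frac{\nabla U_\ell}{|\nabla U_\ell|^2}\ \text{ in }\Omega,\qquad F_\ell=F\ \text{ elsewhere}.$$
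The correction vanishes near $a$ and near $\partial\Omega$, and it tends to zero with $\ell$. Also $F_\ell\cdot\nabla U_\ell+|\nabla U_\ell|^2=0$. Thus $D$ is unchanged, and by (5), $U_\ell$ is the new least action from $a$ in $\Omega$. Hence the new barrier is
$$Q_*(\ell)=\min_{x\in\partial\Omega}\big(r+\ell\cdot x+Q^\circ(x)\big),$$
where $Q^\circ$ is the least action to $B$ among paths that avoid the interior of $\Omega$. The function $Q^\circ$ does not depend on $\ell$.

Up to its last visit to $\partial\Omega$, an instanton follows $F_\ell+2\nabla U_\ell$. So it crosses $\partial\Omega$ just once, transversally, at a minimizer $x$, with $p=\nabla U_\ell(x)$. The function $Q_*(\ell)$ is concave, and every minimizer is a supergradient. For almost every $\ell$ it is differentiable, and then the instanton is unique.

The crossing point $(x,p)$ lies on the unperturbed manifold $\mathcal L_s$, for some $s$. Let $\mathcal L_s'$ be the $(n-1)$-dimensional manifold of transversal crossings of $\partial\Omega$ in $\mathcal L_s$. Since $p-\ell$ is normal to $\partial\Omega$, the vector $\ell$ is a value of the map
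$$\Psi_s:\mathcal L'_s\times\mathbf R\to\mathbf R^n,\qquad \Psi_s(x,p,\alpha)=p-\alpha\nabla U(x).$$
Extend $\xi$ along the flow to all of $\mathcal L_s$. By Lemma 2, its zero set in $\mathcal L_s'$ is null. By Sard's theorem, almost every $\ell$ is a regular value of every $\Psi_s$ and lies outside every $\Psi_s(\{\xi=0\}\times\mathbf R)$.

Fix such an $\ell$ for which the instanton is unique. Near the crossing point, $\Psi_s=-\nabla W-\alpha\nabla U$. That $\ell$ is a regular value says that $W+\ell\cdot x$ has a nondegenerate critical point on $\partial\Omega$. This is (R2). We also have $\xi:=\xi(\gamma(0))\ne0$.

The remaining conditions are forced by minimality. We claim that
$$\operatorname{Re}\big(\xi\zeta(z)e^{-\lambda_1T}\big)\ge0\qquad\text{for all }T\in\mathbf R,\ z\in M^u\setminus D.\tag{20}$$
Suppose not. Flowing backward, we may assume $z=z(y)$ with $y$ small, and the left side is at most $-ce^{-\lambda T}$ along a sequence $T\to\infty$. The point $z$ is a transversal intersection of $M^u$ with the stable manifold of some fixed point $s'\ne a$.

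By Lemma 3, the endpoint map $y'\mapsto x(T)$ of the extremals from $\gamma(0)$ converges uniformly to $y'\mapsto z(y')$. By Brouwer degree, there are $y_T\to y$ for which $x(T)$ lies on that stable manifold, and hence outside $D$. The equality in (8), together with (10), gives for large $T$ in the sequence
$$Q(\gamma(0))\le W(\gamma(0))+R(T,\gamma(0);y_T)<W(\gamma(0)).$$
This contradicts $W=Q$ on $\gamma$, and proves (20).

Suppose that $\zeta(z)=0$ at some $z\in M^u\setminus(D\cup\{s\})$. Since $\{\zeta=0\}$ is transversal to the stable manifold through $z$, the restriction of $\zeta$ to the intersection of that manifold with $M^u$ is a submersion at $z$. So it takes all small values, contrary to (20). Thus $\zeta\ne0$ on the nonempty set $M^u\setminus(D\cup\{s\})$. Now (20) forces $\lambda_1$ to be real, and $Z=\xi\zeta$ to be positive on this set. Hence $F_\ell$ is regular.

*Openness.* Let $F$ be regular and let $F_j\to F$. The local objects $U,W,u,\xi,\zeta$ depend continuously on the field, and the estimates in Lemmas 2 and 3 are locally uniform in it. Also $Q_j\to Q$ locally uniformly. To see this, delete from an almost minimizing path the part between its first and last visits to a small ball around $a$, and stop it when $Q\le\delta$. What remains has bounded duration, so its actions for $F_j$ and $F$ are close.

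Let $\gamma_j$ be any instantons of $F_j$, normalized by $U_j(\gamma_j(0))=r$. Their limits are tight, so $\gamma_j\to\gamma$ locally uniformly. Let $N'\Subset N$ be a sufficiently thin neighborhood of $\Gamma$.

Suppose that infinitely many $\gamma_j$ leave $N'$, first at a time $T_j>0$ and a point $z_j$. The proof of Lemma 1 shows that $T_j\to\infty$ and, along a subsequence, that $z_j\to z\in M^u_{\rm loc}\setminus(D\cup\{s\})$. Apply (8) with $y=u_j(z_j)$. Since $Z(z)>0$, (10) gives
$$I_j(\gamma_j|_{[0,T_j]})\ge W_j(\gamma_j(0))+R_j\big(T_j,\gamma_j(0);u_j(z_j)\big)>W_j(\gamma_j(0))\ge Q_j(\gamma_j(0)).$$
This contradicts tightness.

So $\gamma_j$ stays in $N'$. After a fixed time its remaining action is small, and so is its momentum. It therefore lies on the local stable manifold of $(s_j,0)$, where $s_j$ is the continuation of $s$. Then $\gamma_j(0)$ is a critical point of $U_j+W_j$ on $\{U_j=r\}$ near $\gamma(0)$. By (R2), this point is unique and nondegenerate.

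Finally, $Z$ is positive on the compact part of a fundamental domain of $M^u$ that lies outside $D$. Compact subsets of $D$ remain in the perturbed basin, so this positivity persists. Hence $F_j$ is regular for large $j$, with the same $k$. ∎

## 3. Examples

### 3.1 A gradient system

As a check on (4), take $n=1$ and $F=-V'$ for a double well with $a<s$. Then $U=V-V(a)$, $W=V(s)-V$ and $\dot\gamma=p=V'(\gamma)$. Put $\lambda=|V''(s)|$ and $\xi=\lim e^{\lambda t}\dot\gamma(t)$. We find
$$h=1,\qquad K(\gamma(0))=\xi/\dot\gamma(0),\qquad d\mu=\sqrt\lambda\,dz,\qquad Z=\xi\,(z-s).$$
Thus $\theta=0$ and $C_*=\sqrt{V''(a)|V''(s)|}/(2\pi)$, which is Kramers' constant.

### 3.2 A cubic system with a transition state of index $k$

Let $2\le k\le n$. Choose distinct numbers $\beta_2,\dots,\beta_n$, with $\beta_j>1$ for $j\le k$ and $\beta_j<0$ for $j>k$. Choose $b>\max\beta_j$. In coordinates $(x,y)\in\mathbf R\times\mathbf R^{n-1}$, consider
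$$\dot x=x-x^3-\delta|y|^2,\qquad \dot y_j=(\beta_j-bx^2-|y|^2)\,y_j,\tag{21}$$
with $a=(-1,0)$ and $B$ around $(1,0)$.

**Theorem 3.** *For all small $\delta>0$, the field (21) is a regular element of $\mathcal C$. Its transition state is the origin, which has index $k$, and*
$$\mathbf E_a\tau\sim C_*^{-1}\,\varepsilon^{-\sum_{j=2}^k(\beta_j-1/2)}\,e^{1/(4\varepsilon)} .$$
*Consequently, transition states of index $k$ occur on a nonempty open set of fields, and every exponent $\theta>(k-1)/2$ is attained.*

**Proof.** For $\delta=0$ we have $D=\{x<0\}$ and $G=\{x>0\}$. On $\{x=0\}$ the flow is the gradient flow of $\frac14|y|^4-\frac12\sum\beta_jy_j^2$. Its fixed points are $0$ and $\pm\sqrt{\beta_l}\,e_l$ for $l\le k$, and all are hyperbolic.

The stable manifold of $\pm\sqrt{\beta_l}\,e_l$ is an open subset of the subspace where $x=0$ and $y_j=0$ for all $\beta_j>\beta_l$. Along a connecting orbit, the complementary coordinate directions are invariant under the linearized flow, and they are unstable at the initial fixed point. This gives transversality. So the field lies in $\mathcal C$, and it stays there for small $\delta$.

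Let $\delta>0$ be small. The half-space $\{x\le0\}$ is forward invariant. Its only fixed points are $a$ and $s=0$, because the saddle points with $y\neq0$ are near $x=0$ and satisfy $x-x^3>0$. Since $\dot x<0$ for $-1<x<0$, we have $\{x<0\}\subset D$. There are no homoclinic orbits, so $M^u\setminus(D\cup\{s\})\subset\{x>0\}$.

Put $V(x)=\frac14(x^2-1)^2$. For $-1<x<0$ we have $V'>0$ and $H(\cdot,\nabla V)=-\delta V'|y|^2\le0$. By (5), crossing this strip costs at least $\frac14$, with equality only if $y=0$ and $\dot x=V'(x)$. Thus $Q_*=\frac14$, and the unique instanton runs along the axis to the origin. The unstable eigenvalues there are $1,\beta_2,\dots,\beta_k$. This proves (R1).

By symmetry, the Hessians of $U$ and $W$ are diagonal on the axis. The same use of (5) gives $U\ge V$ and $W\ge\frac14-V$ near the instanton, with equality on it. So $U_{y_jy_j}\ge0$ and $P:=W_{y_jy_j}\ge0$. By (6),
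$$\dot P=2P^2-2(\beta_j-bx^2)P-2\delta V' .$$
If $P$ vanished at some time, it would then become negative. So $P>0$, which proves (R2).

Finally, $p(t)=(V'(\gamma(t)),0)$ with $V'(\gamma(t))\sim ce^{-t}$, so $Z(z)=c\lim e^t\,x(\varphi_{-t}z)$. On the invariant set $M^u\setminus(D\cup\{s\})$ we have $x>0$, and hence $\dot x\le x$. So $e^tx(\varphi_{-t}z)$ is positive and nondecreasing in $t$. This proves (R3), and Theorems 1 and 2 apply. ∎

In the plane, with $\beta_2=2$ and $b=3$, the mean escape time is asymptotic to a constant times $\varepsilon^{-3/2}e^{1/(4\varepsilon)}$. The basin boundary contains two index-1 saddle points. The flow leads to them from the source at the origin, so they have the same barrier $\frac14$, and the Arrhenius exponent cannot tell the three points apart. Yet the limit law in Theorem 1(b) has no atoms. The transition does not follow the unstable orbit of either index-1 saddle point, but spreads over the orbits that leave the source.

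## 4. Concluding remarks

For non-gradient systems, a search restricted to index-1 saddle points can miss the transition state on an open set of problems. A constant prefactor then overestimates the rate by a power of $1/\varepsilon$, which can be arbitrarily large. Of the two index-2 versions of GAD in [8], the one for real eigenvalues is the relevant one within the class $\mathcal C$. By Theorem 2, a saddle point whose gentlest unstable eigenvalues are complex is generically not a transition state.

Some cases are not treated here. Condition (1) excludes saddle points that border only on $D$, and without it an optimal path may visit several saddle points in turn. The transition state may also be a periodic orbit [16], and for orbits of high index we expect a power of $\varepsilon$ multiplied by a periodic function of $\log\varepsilon$. State-dependent noise and spatially extended systems are not covered by the proof either.
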